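# Finite-size corrections to the position and the value of the maximum for log-correlated Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments predicted by Fyodorov and Le Doussal for the position $x_m$ of the maximum of a log-correlated process are rational functions of $Q=\beta+1/\beta$, evaluated at the freezing point $Q=2$. No real temperature gives $Q<2$. We ask what the formulas describe there, and find that they give the finite-size corrections. We treat a class of log-correlated Gaussian processes on $[0,1]$, with non-negative edge charges and a Lipschitz potential, regularized at scale $e^{-t}$ by a cone cutoff or a convolution. We prove that the $1/t$ corrections to the law of the centred maximum, and to Lipschitz statistics of $x_m$, are obtained by extrapolating the high-temperature quantities to $Q=2-3/(2t)$. The error is $O(t^{-6/5+\delta})$ for every $\delta>0$. For fractional Brownian motion with Hurst index zero this gives $\mathbb E x_m^2=\frac{17}{50}+\frac{6}{625\,t}+o(1/t)$.

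## 1. Introduction

The maximum of a Gaussian process with covariance $-2\log|x-x'|$, regularized at scale $\varepsilon=e^{-t}$, lies at $2t-\frac32\log t+O(1)$ [1]. For large classes of fields the centred maximum converges to a randomly shifted Gumbel variable [5, 7, 14], and for the planar discrete free field its position converges as well [4].

On the interval there are exact formulas. The law of the value was predicted in [10], and the underlying formula for multiplicative chaos was proved by Remy and Zhu [15]. Fyodorov and Le Doussal [9] used replicas to compute all positive integer moments of the disorder-averaged Gibbs measure at inverse temperature $\beta<1$. They showed that the result is invariant under $\beta\to1/\beta$, and conjectured that $\beta=1$ gives the moments of $x_m$.

These results do not say how the limit is approached. In [9], data for GUE characteristic polynomials are extrapolated in the empirically chosen variable $1/(\log N)^3$, and finite-size effects are left open. The formulas of [9] also have an unused range. By duality they are rational functions of $Q=\beta+1/\beta$, and real temperatures reach only $Q\ge2$.

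Our goal is to connect these two points. For the two Gaussian examples of [9], we show that at zero temperature the moments are those of the formulas at
$$Q=2-\frac{3}{2t},$$
up to a smaller error. This corresponds to a complex $\beta$ of modulus one.

The closest earlier work concerns the Fisher–KPP equation, which governs the maximum of branching Brownian motion. Ebert and van Saarloos [8] argued that the front has the shape of the travelling wave with its instantaneous speed $2-3/(2t)+\cdots$. Graham [11] proved the resulting $1/t$ correction to the shape. The idea of continuing below the minimal speed comes from that work, and the analogy between fronts and log-correlated fields from [6]. Our processes satisfy no such differential equation, and we know of no earlier determination of the $1/t$ term for them.

## 2. Models, method and main results

### 2.1 The processes

We use the cone construction [3]. Let $\mathcal W$ be white noise on $\mathbb R\times(0,\infty)$ with intensity $2e^r\,du\,dr$, and put
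$$X_s(x)=\mathcal W\{(u,r):r\le s,\ |u-x|\le e^{-r}/2\}.$$
This process has covariance $K_s(x-x')=2\int_0^s(1-e^r|x-x'|)_+dr$. Let $X=X_\infty$. Let $\xi$ be an independent continuous centred Gaussian process on $\mathbb R$ with $\mathbb E(\xi(x)-\xi(x'))^2\le C|x-x'|$. The field is $\phi=X+\xi$. With $\varepsilon=e^{-t}$, its regularization is either
$$\phi^\varepsilon=X_t+\xi\qquad\text{or}\qquad\phi^\varepsilon=\rho_\varepsilon*\phi .$$
Here $\rho_\varepsilon=\varepsilon^{-1}\rho(\cdot/\varepsilon)$, and $\rho$ is a probability density of bounded variation with $\rho(x)\le C/(1+x^2)$.

Two examples come from [9].

* **The log-correlated Gaussian potential (LCGP).** Let $\xi$ have covariance $2(1-|x-x'|)_+$. Then $\phi$ has covariance $-2\log|x-x'|$ on $[0,1]$.
* **Fractional Brownian motion with $H=0$ (fBm0).** Let $\xi(0)=0$, and let its increments over a distance $d$ have variance $4d$ for $d\le1$ and $4+4\log d$ for $d>1$. Let $\rho$ be the Cauchy density. Then the increments of $\phi^\varepsilon$ have variance $2\log(1+d^2/4\varepsilon^2)$. So $\phi^\varepsilon-\phi^\varepsilon(0)$ is the process $2B_0^{(\varepsilon)}$ of [9].

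The background potential is
$$g(x)=a\log x+b\log(1-x)+\psi(x),\qquad a,b\ge0,\quad\psi\text{ Lipschitz}.\tag{1}$$
Let $h^\varepsilon(g)=\max_{[0,1]}(\phi^\varepsilon+g)$, attained at the almost surely unique point $x_m$.

For $0<\beta<1$ let $\mu_\beta=\lim_{s\to\infty}e^{\beta(X_s+\xi)-\beta^2s}dx$ be the multiplicative chaos. Write $\langle\cdot\rangle_\beta$ for the Gibbs average, that is, for $e^{\beta g}\mu_\beta$ normalized on $[0,1]$. With an independent standard Gumbel variable $G$, put
$$h_\beta(g)=\beta^{-1}\Big(\log\int_0^1e^{\beta g}d\mu_\beta+G\Big).$$
Up to sign and a shift, this is the duality-invariant variable of [9, Appendix G]. We centre by constants that do not depend on $g$:
$$\bar h^\varepsilon=h^\varepsilon(g)-\mathbb Eh^\varepsilon(0),\qquad\bar h_\beta=h_\beta(g)-\mathbb Eh_\beta(0).$$
Let $F^\varepsilon$ and $F_\beta$ be their distribution functions.

### 2.2 Results for the value and the position

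Put $\|F\|_p=\int|F(y)|(1+|y|)^pdy$. In all statements $\delta>0$ is arbitrary, $\beta\uparrow1$ and $t\to\infty$.

**Theorem 1.** *For $\phi$ as above and $g$ as in (1), there are a distribution function $F_*$ and a function $\dot F$, independent of the regularization, such that for every $p\ge0$*
$$\|F_\beta-F_*-(Q-2)\dot F\|_p=O\big((Q-2)^{6/5-\delta}\big),\qquad\Big\|F^\varepsilon-F_*+\frac3{2t}\dot F\Big\|_p=O(t^{-6/5+\delta}).$$

**Theorem 2.** *In the same setting, let $f$ be Lipschitz and $j\ge0$ an integer. There are numbers $P_*$ and $\dot P$, independent of the regularization, such that*
$$\mathbb E\big[\langle f\rangle_\beta\,\bar h_\beta^{\,j}\big]=P_*+(Q-2)\dot P+O\big((Q-2)^{6/5-\delta}\big),$$
$$\mathbb E\big[f(x_m)(\bar h^\varepsilon)^j\big]=P_*-\frac3{2t}\dot P+O(t^{-6/5+\delta}).$$

### 2.3 Explicit moments

In our notation, the replica formula of [9] is a sum over partitions $\nu$ of $k$:
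$$M_k(Q)=-k\sum_{|\nu|=k}\ \prod_{(i,j)\in\nu\setminus(1,1)}\Big((i-1)\beta+\frac{j-1}\beta\Big)^2\prod_{(i,j)\in\nu}\frac{a+i\beta+j/\beta}{(a+b+Q+i\beta+j/\beta)\big(\frac{\mathsf a+1}\beta-\beta\mathsf l\big)\big(\frac{\mathsf a}\beta-\beta(\mathsf l+1)\big)}.\tag{2}$$
Here $\mathsf a$ and $\mathsf l$ are the arm and leg lengths of the box $(i,j)$. Transposition of $\nu$ exchanges $\beta$ and $1/\beta$, so the sum is rational in $Q$.

**Theorem 3.** *Consider the LCGP or fBm0, with $\psi=0$ and $a,b\ge0$. Then $M_k$ is regular at $Q=2$, and for every $k\ge1$*
$$\mathbb Ex_m^k=M_k\Big(2-\frac3{2t}\Big)+O(t^{-6/5+\delta}).\tag{3}$$
*For the LCGP with $g=0$,*
$$\operatorname{Var}h^\varepsilon=\frac{4\pi^2}3-\frac{27}4-\frac1t\Big(4\pi^2+\frac{6\pi^4}5-108\,\zeta(3)-\frac{135}8\Big)+O(t^{-6/5+\delta}).\tag{4}$$

The bracket in (4) is about $9.67$. With the same error term, (3) gives
$$\mathbb Ex_m=\frac{a+2}{a+b+4}+\frac{3(a-b)}{2(a+b+4)^2\,t},$$
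and, for $a=b=0$,
$$\mathbb Ex_m^2=\frac{17}{50}+\frac6{625\,t},\qquad\mathbb Ex_m^4=\frac{311}{1470}+\frac{5034}{300125\,t}.$$
The constant terms are those of Predictions 2 and 3 of [9]. These examples also show that the rate $1/t$ cannot be improved in general.

### 2.4 Method

We separate coarse and fine scales, as in [5, 7], but we cut at depth $S=t^{4/5}$. The fine scales then act only through a tail of the form $e^{-z}V(z)$. Up to a small error, the *profile* $V$ equals $z-\lambda z^3/6$. We find $\lambda=3/(2t)$ for the maximum and $\lambda=-(1-\beta)^2\approx2-Q$ for the chaos.

The difficulty is that the error in $V$ can change the law by about $S^{-1/2}$, which is much more than $1/t$. We show that this change is a translation of $y$, the same for every $g$, up to about $S^{-3/2}$. The proof exchanges the fine scales of two independent copies of the field, in the spirit of Karlin and McGregor [13].

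## 3. Reduction to an intermediate scale

### 3.1 Notation and Gaussian estimates

For large $t$ put
$$L=(\log t)^2,\quad\ell=(\log t)^{2/3},\quad S=t^{4/5},\quad z_*=L\sqrt S,\quad\eta=e^{-L/4},\quad w_s=e^{-s-L}.$$
A quantity is *negligible* if it is $O(t^{-p})$ for every $p$. We write $A\lesssim B$ for $A\le t^{o(1)}B$, uniformly in the other variables. Note that $S^{-3/2}=S/t^2=t^{-6/5}$. Brownian motions have variance $2$ per unit time.

Let $\mathcal F_s$ be generated by the noise with $r\le s$, and put $Z_s=2s-X_s$. Let $\mathbb P^x$ have density $e^{s-Z_s(x)}$ on $\mathcal F_s$. Under $\mathbb P^x$ the field $X_s$ acquires the mean $K_s(\cdot-x)$, and $Z_s(x)$ is a Brownian motion.

Brownian motion killed at level $\alpha$ has the following transition density, where $u=(z-\alpha)_+$ and $u'=(z'-\alpha)_+$:
$$q_n^\alpha(z,z')=(\pi n)^{-1/2}e^{-(u^2+u'^2)/4n}\sinh\frac{uu'}{2n}\le\frac{uu'}{n^{3/2}}.\tag{5}$$

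We have $\mathbb E(X_s(x)-X_s(x'))^2\le4e^s|x-x'|$. Chaining and Gaussian concentration therefore give two standard estimates.

**(G1)** Take an interval of length $4e^{-k}$ and measure distances in units of $e^{-k}$. The $\frac13$-Hölder constant of $Z_s$ there, maximized over $s\in[k,k+1]$, has a Gaussian tail. This is uniform in $k$ and in the interval, under both $\mathbb P$ and $\mathbb P^x$. Hence, outside an event of probability $e^{-ct^2}$, each $Z_s$ with $s\le t$ oscillates by at most $\eta$ on every subinterval of $[0,1]$ of length $2w_s$.

**(G2)** Let $J$ be an interval with $|J|\le e^{-s}$. The probability that $Z_r(x)-Z_s(x)\le-z$ for some $x\in J$ and $r\in[s+k,s+k+1]$ is at most $Ce^{-z}$. This is the exponential Chebyshev inequality on $\lceil e^k\rceil$ subintervals.

### 3.2 Two kinds of model

For each $t$ we consider the following stationary random functions $Y$, which we call *models*. In both cases $\theta=1-\beta$.

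**Cutoff models** have $\beta=1$ and $\lambda=3/(2t)$. For the cone cutoff, $Y=X_t-2t$. For a convolution,
$$Y=X_{t-L}+W-2t,\qquad W=\big(\rho_\varepsilon1_{[-\varepsilon e^L,\varepsilon e^L]}\big)*(X-X_{t-L}).$$
The process $W$ has range $3e^{L-t}$ and variance $2L+O(1)$. Its increments have variance at most $C|x-x'|/\varepsilon$. Indeed, the spectral density of $X$ is comparable to $1/(1+|k|)$, and bounded variation makes the Fourier transform of the truncated $\rho$ of order at most $1/(1+|k|)$.

The difference $\phi^\varepsilon-(Y+2t+\xi)$ obeys the same increment bound and has variance at most $e^{-cL}$. By chaining, its supremum norm on $[0,1]$ has negligible moments.

**Chaos models** have $1/8\le\theta^2t\le8$ and $\lambda=-\theta^2$. Let $\mu$ be the chaos of $X$ alone. Given the noise, take a Poisson process of points $(x,v)$ with intensity $\mu(dx)\beta e^{-\beta v}dv$. Set $Y(x)=v$ at these points and $Y=-\infty$ elsewhere. Then $\sup_{[0,1]}(Y+\xi+g)$ has the law of $h_\beta(g)$.

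In either case put $Y_r=Y+Z_r$ for $0\le r\le t-2L$. Then $Y_r$ is independent of $\mathcal F_r$, and its restrictions to sets at distance at least $e^{-r}$ are independent. For intervals with $|J|\ge e^{-t}$,
$$\mathbb P(\sup\nolimits_JY_r>z)\le C|J|e^{r-\beta z}.\tag{6}$$
For a chaos model these facts hold because $Y_r$ has intensity $e^{(1-\theta^2)r}\mu^{(r)}(dx)\beta e^{-\beta v}dv$, where $\mu^{(r)}$ is the chaos of $X-X_r$. For a cutoff model, Borell's inequality on intervals of length $e^{-t}$ gives (6) with the additional factor
$$\exp\big(-z_+^2/(5(t-r))\big).\tag{7}$$

Now let $r\le t-4L$, and let $J,J'$ have lengths in $[e^{-t},e^{-r}]$ and distance at least $e^{-r-2L}$. Then
$$\mathbb P(\sup\nolimits_JY_r>z,\ \sup\nolimits_{J'}Y_r>z')\le e^{CL}|J||J'|e^{2r-\beta(z+z')}.\tag{8}$$
To see this, condition on $\mathcal F_{r+2L}$, use independence and (6), and note that $\mathbb E\exp(2\sup_{J\cup J'}|Z_{r+2L}-Z_r|)\le e^{CL}$.

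Define the profile at depth $s$ by
$$v_s(z)=e^{z+L}\,\mathbb P(\sup\nolimits_{[0,w_s]}Y_s>z).$$

**Proposition 4.** *For each model there is $A\in[t^{-2},1]$ such that, uniformly in $z\le3z_*$,*
$$v_{S+1}(z)=A\Big(z_+-\frac\lambda6z_+^3+O(t^{o(1)})\Big).$$

The proof is in Appendix A. In the rest of Sections 3 and 4 we replace $Y$ by $Y-\log A$. Then Proposition 4 holds with $A=1$, the constant in (6) becomes $Ct^2$, and (8) keeps its form.

### 3.3 Poisson approximation

Fix a smooth nondecreasing function $\omega$ with $\omega=1$ on $(-\infty,0]$, $\omega(z)=z$ on $[2,2z_*]$, and $\omega=2z_*+1$ on $[2z_*+2,\infty)$. We choose it so that each derivative is bounded uniformly in $t$. Put $V_\lambda=\omega-\lambda\omega^3/6$. Call a $C^1$ function $V$ *admissible* if $\omega/2\le V\le2\omega$ and $|V'|\lesssim1$.

Let $\mathcal P$ be the set of potentials of the form (1), with $a,b$ in a fixed bounded subset of $[0,\infty)$ containing $0$, and with the Lipschitz condition replaced by $\|\psi\|_{C^{1/3}}\le\ell$. In Lemmas 5–7, $g\in\mathcal P$ and $-6\ell\le y\le2L$. Put $D=[e^{-L},1-e^{-L}]$ and
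$$R_s=Z_s+y-g,\qquad\mathcal Z=\int_De^{S-R_S(x)}V(R_S(x))\,dx,\qquad\mathcal G(V;g,y)=\mathbb Ee^{-\mathcal Z}.$$
On $D$ we have $-7\ell\le y-g\le CL$. By (G2), the event
$$\Omega=\{R_s(x)>-2L\text{ for all }s\le S,\ x\in D\}$$
has a complement of negligible probability.

**Lemma 5.** *For each model there is an admissible $V$, independent of $g$ and $y$, with $\|V-V_\lambda\|_\infty\lesssim1$ and*
$$\big|\mathbb P(\sup\nolimits_{[0,1]}(Y+g)\le y)-\mathcal G(V;g,y)\big|\lesssim S^{-3/2}.$$

*Proof.* Let $\bar v$ be the convolution of $v_{S+1}$ with the centred Gaussian density of variance $2$. By Proposition 4 and (6), we have $|\bar v-V_\lambda|+|\bar v'|\lesssim1$ on $(-\infty,2z_*]$. Choose $\Lambda$ with $L^2\le\Lambda\lesssim1$ so that $|\bar v/V_\lambda-1|\le1/10$ on $[\Lambda-1,z_*+1]$. Put $V=V_\lambda+\chi(\bar v-V_\lambda)$, where $\chi$ is a smooth cutoff supported in this interval and equal to $1$ on $[\Lambda,z_*]$.

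Fill $D$ with blocks $J_i$ of length $w_{S+1}$, separated by gaps of length $e^{-L}w_{S+1}$. Let $x_i$ be the left endpoint of $J_i$. The rest of $[0,1]$ has length $O(e^{-L})$, so by (6) it can be ignored. Put
$$E_i=\{\sup\nolimits_{J_i}Y_{S+1}>R_{S+1}(x_i)\}.$$
By (G1), the event in the lemma lies, up to negligible probability, between the events "no $E_i$ occurs" at the levels $y\pm2\eta$. Since $\log(e^{-z}V(z))$ is $t$-Lipschitz, so is $y\mapsto\mathcal G$. It therefore suffices to treat the level $y$.

By the definition of $v_{S+1}$ and the change of measure on $[S,S+1]$,
$$p_i:=\mathbb P(E_i\mid\mathcal F_S)=w_{S+1}e^{S-R_S(x_i)}\bar v(R_S(x_i)).$$
Call $i$ *good* if $\Lambda\le R_S(x_i)\le z_*$. For $f=\bar v$ or $f=V$, (5) gives
$$\mathbb E\big[e^{S-R_S(x)}f(R_S(x));\ \Omega,\ R_S(x)<\Lambda\big]\le e^{g(x)-y}\int_{-2L}^\Lambda q_S^{-2L}(y-g(x),z)f(z)\,dz\lesssim S^{-3/2}.$$
The corresponding expectation over $R_S(x)>z_*$ is negligible, because $f(z)\le Ct^2e^{\theta z}$ there and the Gaussian tail is $e^{-cL^2}$. By (G1), $\mathcal Z$ can be replaced by its Riemann sum over the $x_i$ at negligible cost. We may thus discard the indices that are not good, both from the events and from $\mathcal Z$. What remains of $\mathcal Z$ is $\sum_{\rm good}p_i$.

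Write $i\sim j$ if the blocks are at distance less than $e^{-S}$. Given $\mathcal F_S$, the event $E_i$ is independent of the family $\{E_j:j\not\sim i\}$. The Chen–Stein bound [2, Theorem 1] then states, with all sums over good indices, that
$$\Big|\mathbb P(\text{no good }E_i\mid\mathcal F_S)-e^{-\sum p_i}\Big|\le\sum_{i\sim j}p_ip_j+\sum_{i\sim j,\ i\ne j}\mathbb P(E_i\cap E_j\mid\mathcal F_S).$$
Apply (6) and (8) at $r=S+1$ and average over the last unit of depth. Since $\theta z_*\to0$ and $\Lambda\ge L^2$, each term is at most $e^{CL-L^2}e^{-R_S(x_i)}$. Each $i$ has at most $e^{L+3}$ neighbours, and $\sum_i\mathbb Ee^{-R_S(x_i)}\le e^{CL}$. So the right side has negligible expectation. ∎

**Lemma 6.** *For admissible $V$, the quantity $\mathcal G(V;g,y)$ is negligible if $y\le-4\ell$, and $1-\mathcal G(V;g,y)$ is negligible if $y\ge L/2$.*

*Proof.* The second claim follows from $1-\mathcal G\le\mathbb E\mathcal Z\le te^{\ell-y}$.

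For the first, consider the mean-one martingales
$$N_n(x)=(1+Z_n(x))e^{n-Z_n(x)}1\{\min\nolimits_{s\le n}Z_s(x)>-1\}.$$
After depth $r=\min(n,-\log|x-x'|)$, the increments of $Z$ at $x$ and $x'$ are independent. By Cauchy–Schwarz and (5),
$$\mathbb EN_n(x)N_n(x')\le\mathbb EN_r(x)^2\le Ce^r(1+r)^{-3/2}.\tag{9}$$
So $\int_0^1N_n$ has bounded second moment. For $n\le S$, the points with $Z_n>z_*$ contribute a negligible amount to its mean. By Paley–Zygmund, $\int_0^1N_n1\{Z_n\le z_*\}\ge1/4$ with probability at least $c>0$.

Now take $r=\log L$, and choose $\lfloor L/4\rfloor$ subintervals of $[1/4,3/4]$ of length $1/L$, at mutual distance at least $1/L$. After rescaling, $Z_S-Z_r$ gives on each an independent copy of this integral, with $n=S-r$. Except with negligible probability, one copy is at least $1/4$ and $\sup_{[0,1]}|Z_r|\le\ell$. In that case $-8\ell\le R_r\le-\ell$ on $[1/4,3/4]$, so $\mathcal Z\ge ce^\ell/\ell$. This makes $e^{-\mathcal Z}$ negligible. ∎

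## 4. Dependence on the profile

### 4.1 Exchange of fine scales

For admissible $V$ and bounded measurable $f$, put
$$I_{g,y}(f)=\mathbb E\Big[e^{-\mathcal Z}\int_De^{S-R_S(x)}f(R_S(x))\,dx\Big].$$
The derivative of $\mathcal G$ with respect to $V$ in the direction $f$ is $-I_{g,y}(f)$. Also $\partial_y\mathcal G=I_{g,y}(V-V')$. The next lemma says that the functionals $I_{g,y}$ are nearly proportional to one another.

**Lemma 7.** *If $|f_1|,|f_2|\le1$, then $|I_{g,y}(f_1)|\lesssim S^{-1/2}$ and*
$$\big|I_{g,y}(f_1)I_{g',y'}(f_2)-I_{g,y}(f_2)I_{g',y'}(f_1)\big|\lesssim S^{-2}.\tag{10}$$

*Proof.* Since $V\ge1/2$, the variable under the expectation defining $I$ is at most $2\mathcal Ze^{-\mathcal Z}\le1$ in absolute value. As $\mathbb P(\Omega^c)$ is negligible, we may insert the event $B_x=\{\min_{s\le S}R_s(x)>-2L\}$. Up to a negligible error,
$$I_{g,y}(f_i)=\int_De^{g(x)-y}\,\mathbb E^x\big[e^{-\mathcal Z}f_i(R_S(x));B_x\big]dx.$$
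The first claim follows, because $e^{g-y}\lesssim1$ and $\mathbb P^x(B_x)\le CL/\sqrt S$. We may also discard the points within $e^{-2L}$ of the endpoints of $D$.

Take two independent copies of the noise, under $\mathbb P^x\otimes\mathbb P^{x'}$, and mark the second with primes. We must show that
$$\big|\mathbb E[e^{-\mathcal Z-\mathcal Z'}\Delta;\ B_x\cap B'_{x'}]\big|\lesssim S^{-2},$$
where
$$\Delta=f_1(R_S(x))f_2(R'_S(x'))-f_2(R_S(x))f_1(R'_S(x')).$$
Define the stopping time
$$\sigma=\inf\{s\ge3L:R_s(x)=R'_s(x')\ge L^2\}.$$

*The event $\sigma\le S$.* Exchange the noise of the first copy in $\{\sigma<r\le S,\ |u-x|\le e^{-\sigma}\}$ with the noise of the second copy in the corresponding region around $x'$. The drifts in the two regions are translates of each other. By the strong Markov property, the exchange preserves the law. It fixes $\sigma$ and exchanges the paths $R_s(x)$ and $R'_s(x')$ after $\sigma$. So it preserves $B_x\cap B'_{x'}$ and changes the sign of $\Delta$.

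We claim that $e^{-\mathcal Z-\mathcal Z'}$ differs from an exchange-invariant variable by a negligible amount in $L^1$. By (G1), except with negligible probability,
$$|R_\sigma(u)-R_\sigma(x)|\le L(e^\sigma|u-x|)^{1/3}+\eta\qquad\text{for }|u-x|\le2e^{-\sigma},\tag{11}$$
and likewise for the second copy. Split the integral $\mathcal Z$, and similarly $\mathcal Z'$, into three parts.

* The part $|u-x|>2e^{-\sigma}$ does not involve the exchanged noise.
* On $e^{-\sigma-L}<|u-x|\le2e^{-\sigma}$ we have $(K_S-K_\sigma)(u-x)\le2L$. Given the past at $\sigma$, the integrand thus has mean at most $te^{\sigma-R_\sigma(u)+2L}$. On the event (11), this part has conditional mean at most $e^{CL-L^2}$.
* On $|u-x|\le e^{-\sigma-L}$, replace $R_S(u)$ by $R_\sigma(x)+Z_S(u)-Z_\sigma(u)$. By (11), this makes a negligible relative change. The modified part depends only on $\sigma$, on the common value $R_\sigma(x)=R'_\sigma(x')$ and on the exchanged noise. So the two modified parts are exchanged.

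This proves the claim. Hence $\{\sigma\le S\}$ contributes a negligible amount.

*The event $\sigma>S$.* Consider the planar Brownian motion $(R_s(x),R'_s(x'))$ during $[3L,S]$. Kill it on leaving the quadrant $(-2L,\infty)^2$ or on hitting the half-line $\{z=z'\ge L^2\}$. It suffices to bound its survival probability.

Measure distances from the corner of the quadrant, and put $d=4L^2$ and $N=\sqrt S/L$. Except with negligible probability, the motion is within distance $d$ at time $3L$ and, if not killed, reaches distance $N$ before time $S$.

From within distance $d$, it is killed before reaching distance $2d$ with probability at least $c$. From distance $2d$, it is confined to a wedge of angle $\pi/4$ until it returns to distance $d$. The harmonic measure estimate in that wedge bounds the probability of first reaching distance $N$ by $C(d/N)^4$. Summing a geometric series over the returns gives $C(d/N)^4\lesssim S^{-2}$. ∎

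### 4.2 Expansion in $\lambda$

For admissible $V$ define
$$m(V)=L-\mathbb E\Big[1_{\xi\in\mathcal P}\int_{-5\ell}^L\mathcal G(V;\xi,y')\,dy'\Big],\qquad\widehat{\mathcal G}(V;g,y)=\mathcal G(V;g,\hat y),\qquad\hat y=y+m(V)-m(V_0).$$
The expectation is over $\xi$, and $V_0=\omega$. The norm $\|\xi\|_{C^{1/3}[0,1]}$ has a Gaussian tail, so $\mathbb P(\xi\notin\mathcal P)$ is negligible.

Fix $0<\delta<1/5$. Restrict to $y\in[-5\ell,L]$ and to the convex set of admissible $V$ with $\|V-V_0\|_\infty\le t^{-\delta/2}\sqrt S$. The first bound of Lemma 7 gives $m(V)-m(V_0)=o(1)$, so Lemmas 5–7 apply at $\hat y$.

By Lemma 6, $\int_{-5\ell}^LI_{\xi,y'}(V-V')\,dy'$ equals $1$ up to a negligible error. The derivative of $\widehat{\mathcal G}$ in a direction $f$ with $|f|\le1$ is therefore, up to a negligible error,
$$\mathbb E\Big[1_{\xi\in\mathcal P}\int_{-5\ell}^L\big(I_{g,\hat y}(V-V')I_{\xi,y'}(f)-I_{g,\hat y}(f)I_{\xi,y'}(V-V')\big)dy'\Big].$$
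Since $\|V-V'\|_\infty\lesssim\sqrt S$, (10) yields
$$|\widehat{\mathcal G}(V;g,y)-\widehat{\mathcal G}(\tilde V;g,y)|\lesssim S^{-3/2}\|V-\tilde V\|_\infty.\tag{12}$$

Put $\Gamma(\lambda)=\widehat{\mathcal G}(V_\lambda;g,y)$ for $|\lambda|\le t^{-\delta}/S$. Since $\omega^3\lesssim S^{3/2}$, (12) gives $|\Gamma'|\lesssim1$. For $V=V_\lambda$ we have $|\partial_\lambda^i\partial_y^j\mathcal Z|\le C_{ij}z_*^{2i}\mathcal Z$. The functions $\mathcal Z^ke^{-\mathcal Z}$ are bounded, so the chain rule gives $|\Gamma^{(k)}|\lesssim S^k$.

On an interval of length at least $w$, the standard interpolation inequality reads
$$\|u'\|_\infty\le C_k\big(w^{-1}\|u\|_\infty+w^{k-1}\|u^{(k)}\|_\infty\big).\tag{13}$$
Take $u=\Gamma'$, $w=t^{-\delta}/S$ and $k$ large. This gives $|\Gamma''|\lesssim t^\delta S$.

Now take any model, with the profile $V$ of Lemma 5. We have $|\lambda|\le8/t$, and $\delta$ is arbitrary. Lemma 5, (12) and Taylor's formula give
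$$\big|\mathbb P(\sup\nolimits_{[0,1]}(Y+g)\le\hat y)-\Gamma(0)-\lambda\Gamma'(0)\big|\lesssim S^{-3/2}+S/t^2\lesssim t^{-6/5}.\tag{14}$$
The coefficients $\Gamma(0)$ and $\Gamma'(0)$ depend on $t,g,y$, but not on the model.

### 4.3 Proof of Theorem 1

For $g$ as in (1), put $\Phi_g(y)=\mathbb P(\sup_{[0,1]}(Y+\xi+g)\le\hat y)$. Apply (14) to the potential $\xi+g$, conditionally on $\xi$, and average. On $[-5\ell,L]$ this shows that $\Phi_g$ is an affine function of $\lambda$, common to all models, up to $t^{-6/5+o(1)}$.

Next we bound the tails. By (6), $1-\Phi_g(y)\le Ct^2e^{-\beta y}$. By Lemmas 5 and 6, $\Phi_g(-5\ell)\lesssim t^{-6/5}$. Moreover $\Phi_g$ is log-concave by Prékopa's theorem, since it is a limit of Gaussian integrals of functions that are jointly log-concave in the field and in $y$. As $\Phi_g(L)\ge1/2$, it follows that
$$\Phi_g(y)\le\Phi_g(-5\ell)\,e^{-|y+5\ell|/(2L)}\qquad(y\le-5\ell).$$
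So the affine approximation, extended by $0$ on the left and by $1$ on the right, holds in $\|\cdot\|_p$ with the same error. The moments of $\Phi_g$ are $\lesssim1$.

By Lemmas 5 and 6 and the definition of $m$, the mean of $\Phi_0$ is $m(V_0)+O(t^{-6/5+o(1)})$ in every model. Centring therefore amounts to one common shift of size $O(L)$, with an error of the same order as before. Replacing $Y+2t+\xi$ by $\phi^\varepsilon$ in the convolution case has a negligible effect. Hence there are functions $U_t,\dot U_t$ such that, in every model,
$$\|F-U_t+\lambda\dot U_t\|_p\lesssim t^{-6/5},\qquad F=F^\varepsilon\text{ or }F_\beta.\tag{15}$$
This is uniform for $\psi$ in bounded sets of Lipschitz functions.

It remains to remove the dependence on $t$. Let $t\le t'\le2t$. The choices $\theta^2=1/t$ and $\theta^2=1/(2t)$ give chaos models for both $t$ and $t'$. Comparing the two versions of (15) gives
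$$\|U_t-U_{t'}\|_p\lesssim t^{-6/5},\qquad\|\dot U_t-\dot U_{t'}\|_p\lesssim t^{-1/5}.$$
Summing over dyadic scales shows that $U_t\to F_*$ and $\dot U_t\to\dot F$ at these rates. We may thus replace $U_t,\dot U_t$ by their limits in (15). The function $F_*$ is an $L^1$ limit of distribution functions, so it is one itself. Finally, $Q-2=\theta^2+O(\theta^3)$. ∎

### 4.4 Proof of Theorem 2

Extend $f$ to a compactly supported Lipschitz function. The spectral density of $X$ is comparable to $1/(1+|k|)$, so $f$ lies in the Cameron–Martin space of $X$.

The corresponding shift of the noise changes $\phi^\varepsilon$ by a function $f^\varepsilon$ with $\|f^\varepsilon-f\|_\infty=O(\sqrt\varepsilon)$. For a convolution, $f^\varepsilon=\rho_\varepsilon*f$. For the cone cutoff, $f-f^\varepsilon$ has Fourier transform bounded by $C|\hat f(k)|\min(1,\varepsilon(1+|k|))$, and Cauchy–Schwarz applies.

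For $|u|\le1$ put
$$T(u)=\frac1{j+1}\,\mathbb E\big(h^\varepsilon(g+uf^\varepsilon)-\mathbb Eh^\varepsilon(0)\big)^{j+1}.$$
For a chaos model define $T$ in the same way, with $h_\beta$ and $f$. Up to a negligible error, $T'(0)$ is the expectation in Theorem 2. By the Cameron–Martin formula and the moment bounds contained in Theorem 1, every derivative of $T$ is bounded uniformly in the model and in $t$.

Subtract from $T$ its affine extrapolation in $\lambda$ from the two chaos models $\theta^2=1/t$ and $\theta^2=1/(2t)$. The coefficients of this extrapolation are bounded. By (15), the difference is $\lesssim t^{-6/5}$ on $[-1,1]$. By (13), with $w=t^{-\delta}$ and $k$ large, its derivative is $\lesssim t^{-6/5+\delta}$. So the numbers $T'(0)$ satisfy the analogue of (15). The dyadic argument of Section 4.3 completes the proof. ∎

## 5. Results for the moments

We now prove Theorem 3. By Theorems 1 and 2, only calculations at $\beta<1$ remain.

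### 5.1 Moments of the position

We need the high-temperature formula of [9], namely $\mathbb E\langle x^k\rangle_\beta=M_k(Q)$. It was derived there by replicas, so we include a proof by the classical method of loop equations. The Gibbs measures of the two examples have the same law, and we use the LCGP.

For a polynomial $p=\sum_{j\ge1}p_jx^j$ put $\Phi(p)=\beta^{-1}\mathbb E\log\langle e^{\beta p}\rangle_\beta$, and write $\partial_j=\partial/\partial p_j$. For $k\ge1$ let
$$\tau(x)=x^k(1-x),\qquad\tau[x,x']=\frac{\tau(x)-\tau(x')}{x-x'}.$$
The covariance $C_s$ of $X_s+\xi$ satisfies $xC_s'(x)=-2\min(1,e^s|x|)$ for $|x|<1$.

Substitute $x\to x+u\tau(x)$ in $\int_0^1e^{\beta(X_s+\xi+g+p)}dx$, and differentiate the expected logarithm at $u=0$ by Gaussian interpolation. With brackets denoting the corresponding Gibbs average over independent points $x,x'$, we get
$$\mathbb E\langle\beta^{-1}\tau'+\tau(g+p)'\rangle+\beta\,\mathbb E\langle\tau[x,x']\min(1,e^s|x-x'|)\rangle=0.$$
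As $s\to\infty$ the Gibbs measure converges almost surely to an atomless measure, so the minimum may be replaced by $1$. Now use $\tau[x,x]=\tau'(x)$ and $\partial_i\partial_j\Phi=\beta\,\mathbb E(\langle x^{i+j}\rangle-\langle x^i\rangle\langle x^j\rangle)$. With the convention $\partial_0\Phi=1$, this gives
$$\big((k+1)Q+a+b\big)\partial_k\Phi-(kQ+a)\partial_{k-1}\Phi=\sum_jjp_j(\partial_{k+j-1}-\partial_{k+j})\Phi+\Big(\sum_{i+j=k}-\sum_{i+j=k-1}\Big)\partial_i\partial_j\Phi.\tag{16}$$

For a partition $\nu$ of $N$, take $k=\nu_1$ and differentiate (16) in $p_{\nu_2},p_{\nu_3},\dots$ at $p=0$. This gives a square linear system for the derivatives whose indices sum to $N$, in terms of those whose indices sum to $N-1$. Its matrix is $(a+b)\,\mathrm{Id}$ plus a matrix depending only on $Q$. So for fixed $\beta$, (16) determines all derivatives at $0$, except for countably many values of $a+b$.

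Now let $\Psi(p)$ be the average of $\exp(\beta\sum_{i=1}^np(y_i))$ for the Jacobi weight
$$\prod_iy_i^{\beta a}(1-y_i)^{\beta b}\prod_{i<j}|y_i-y_j|^{-2\beta^2}.$$
At first take imaginary $\beta,a,b$ for which all exponents are positive. Integration by parts along $\sum_i\tau(y_i)\partial_{y_i}$ shows that $\Psi$ satisfies (16), with $\partial_0$ acting as multiplication by $\beta n$.

Kadell's integral [12], in the form used in [9], shows that the Taylor coefficients of $\Psi-1$ are rational in $(n,\beta,a,b)$ and vanish at $n=0$. Hence the formal series $(\Psi-1)/(\beta n)$, evaluated at $n=0$, solves (16). Its coefficient of $p_k$ is (2); this is the algebraic calculation of [9].

For $a,b\ge0$ and irrational $\beta^2\in(0,1)$, no denominator vanishes. Uniqueness and continuity in $a,b$ give $\mathbb E\langle x^k\rangle_\beta=M_k(Q)$ for these $\beta$. In particular, $M_k$ takes values in $[0,1]$ at points accumulating at $2$, so it has no pole there. In Theorem 2, with $f=x^k$ and $j=0$, we therefore have $P_*=M_k(2)$ and $\dot P=M_k'(2)$. This proves (3).

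The examples in Section 2.3 use $M_1=(Q+a)/(2Q+a+b)$ and, for $a=b=0$, the expressions from [9]
$$M_2=\frac13+\frac1{6(6Q^2+1)},\qquad M_4=\frac{72u^2+382u+503}{6(6u+13)(10u+29)},\quad u=Q^2-2.$$

### 5.2 Variance of the value

Take the LCGP with $g=0$. The formula of Remy and Zhu [15, Corollary 1.2 and (1.12)], with $\gamma=2\beta$, states that for small $s$
$$\mathbb Ee^{sh_\beta}=e^{c_0+c_1s}\,\Gamma(1-s/\beta)\Gamma(1-\beta s)\frac{\Gamma_\beta(Q-s)^3\,\Gamma_\beta(2Q-s)}{\Gamma_\beta(2Q-2s)}.$$
Here $c_0,c_1$ depend only on $\beta$, and the double gamma function satisfies
$$(\log\Gamma_\beta)''(Q)-(\log\Gamma_\beta)''(2Q)=\int_0^\infty\frac{u(e^{-Qu}-e^{-2Qu})\,du}{(1-e^{-\beta u})(1-e^{-u/\beta})}.$$
Expanding the integrand in exponentials gives
$$\operatorname{Var}h_\beta=\frac{\pi^2}6(Q^2-2)+\frac3{Q^2}+3\sum_{n\ge1}\Big[\frac1{(Q+n\beta)^2}+\frac1{(Q+n/\beta)^2}\Big].$$
At $Q=2$ this equals $4\pi^2/3-27/4$. With $x=n+2$, the bracket has $Q$-derivative $4x^{-2}-24x^{-3}+24x^{-4}$ there. The derivative of the variance is thus $16\zeta(2)-72\zeta(3)+72\zeta(4)-45/4$. By Theorem 1, multiplying by $-3/(2t)$ gives (4). ∎

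## 6. Discussion and conclusions

To first order, the cutoff acts on the maximum as a change of $Q$ in the direction that temperature cannot reach. Equivalently, the deviation from the limit at cutoff $e^{-t}$ is opposite to the deviation of the continuum model at $\beta=1-\sqrt{3/(2t)}$. Exact solvability was needed only to evaluate the coefficients.

We have proved nothing about the GUE characteristic polynomial. In [9] it corresponds to $a=b=Q/2$, for which the second moment on $[-1,1]$ is $(3Q^2+1)/(12Q^2+1)$. This suggests the conjecture
$$\mathbb E\big(x_m^{(N)}\big)^2=\frac{13}{49}+\frac{54}{2401\log N}+o\Big(\frac1{\log N}\Big).$$

We have not treated attractive edge charges. We also do not expect the exponent $6/5$ to be optimal. The analogy with [8] suggests that the next term has order $t^{-3/2}$, which would matter at numerically accessible sizes.

## Appendix A: calculation of the profiles

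We prove Proposition 4, with $Y$ in its original normalization. Since $v_s(z)\le e^{z+L}$ is negligible for $z<-L^2$, we may assume $z\ge-L^2$.

### A.1 Cutoff models

By (6) and (7), $v_s(z)\le C\exp(-z_+^2/(5(t-s)))$.

**Lemma 8.** *Let $s\ge0$, $s+L\le s'\le t-4L$ and $-L^2\le z\le t$. Up to negligible errors,*
$$\int q_{s'-s}^{L^2}(z,z')v_{s'}(z')\,dz'\le v_s(z)\le\int q_{s'-s}^{-L^2}(z,z')v_{s'}(z')\,dz'.$$

*Proof.* Put $J=[0,w_s]$ and $R_r=z+Z_r-Z_s$, so that $Y_s(x)>z$ if and only if $Y_r(x)>R_r(x)$. For a block $J_i$ of length $w_{s'}$ with left endpoint $x_i\in J$, put
$$E_i^\pm=\Big\{\min_{s\le r\le s'}R_r(x_i)>\pm L^2,\ \ \sup\nolimits_{J_i}Y_{s'}>R_{s'}(x_i)\pm2\eta\Big\}.$$
The change of measure gives
$$\mathbb P(E_i^\pm)=e^{-z-L-(s'-s)}\Big(\int q_{s'-s}^{\pm L^2}(z,z')v_{s'}(z')\,dz'+O(\eta)\Big).$$
Here we used that $v_{s'}$ is bounded and that $q(z,\cdot)$ has bounded variation.

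For the upper bound, cover $J$ by $\lceil e^{s'-s}\rceil$ blocks. By (G1) and (G2), the event $\sup_JY_s>z$ implies some $E_i^-$, outside an event of probability $Cte^{-z-L^2}+e^{-ct^2}$. A union bound finishes this case.

For the lower bound, place blocks inside $J$ with gaps $e^{-L}w_{s'}$. Their number is $e^{s'-s}(1-O(e^{-L}))$. Work on the event in (G1), where each $E_i^+$ implies $\sup_{J_i}Y_s>z$.

For distinct blocks at distance $d$, put $r=\min(s',-\log d)$. The event $E_i^+$ implies $R_r(x_i)>L^2$ and $\sup_{J_i}Y_r>R_r(x_i)-1$. So by (8), the event $E_i^+\cap E_j^+$ has probability at most
$$e^{CL-L^2}w_{s'}^2e^{2r}\,\mathbb Ee^{-R_r(x_i)}=e^{CL-L^2-z}w_{s'}^2e^{r+s}.$$
We have $\sum_jw_{s'}e^r\le Ct$ and $\sum_iw_{s'}e^s\le1$. Thus the sum over pairs is at most $e^{-z-L^2/2}$. Bonferroni's inequality completes the proof. ∎

We apply Lemma 8 three times. Write $v=v_{t-S}$. Its Gaussian bound makes the range $z>z_*$ negligible in all the integrals below.

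First take $(s,s')=(t-S,t-4L)$. By (5), $v(z)\lesssim(1+z_+)S^{-3/2}$. Hence
$$B:=\int_0^{z_*}zv(z)\,dz\lesssim1,\qquad\int_{-L^2}^{z_*}v(z)\,dz\lesssim S^{-1/2}.\tag{17}$$

Next we bound $B$ from below. Acosta's theorem [1, Theorem 1.1] applies to centred Gaussian processes on $[0,1]$ with covariance $-2\log\max(\varepsilon,|x-x'|)+O(1)$ and increment variance at most $C|x-x'|/\varepsilon$. It states that the maximum minus $2t-\frac32\log t$ is tight. Applied to $Y+2t$, it gives, for $z=-\frac32\log t-C$,
$$\tfrac12\le\mathbb P(\sup\nolimits_{[0,1]}Y>z)\le2e^{-z}v_0(z)\lesssim B+S^{-1/2}.$$
The last step uses Lemma 8 with $(s,s')=(0,t-S)$, together with (5) and (17). So $B=t^{o(1)}$.

Finally take $(s,s')=(S+1,t-S)$ and $n=t-2S-1$. The function $k(z)=z_+e^{-z^2/4n}$ is $1$-Lipschitz. For $\alpha=\pm L^2$ and $z,z'\le3z_*$, (5) gives
$$q_n^\alpha(z,z')=\frac{k(z-\alpha)k(z'-\alpha)}{2\sqrt\pi\,n^{3/2}}\big(1+O(z_*^4/t^2)\big).$$
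Put $A=(2\sqrt\pi\,n^{3/2})^{-1}\int_0^{z_*}kv$, so that $A=t^{-3/2+o(1)}$. By (17), both bounds in Lemma 8 equal
$$A\Big(k(z)+t^{o(1)}O\big(1+z_*/\sqrt S+z_*^5/t^2\big)\Big).$$
Moreover
$$k(z)=z_+-\frac{z_+^3}{4t}+O\big(z_*^3S/t^2+z_*^5/t^2\big).$$
All these errors are $\lesssim1$, because $S^{5/2}=t^2$. This is Proposition 4 with $\lambda=3/(2t)$.

### A.2 Chaos models

Put $s=S+1$ and $R_r=z+Z_r+\theta^2r/\beta$. By scaling,
$$v_s(z)=e^{z+L}\lim_{n\to\infty}\mathbb E(1-e^{-N_n}),\qquad N_n=e^{-\theta^2s}\int_0^{e^{-L}}e^{n-\beta R_n(x)}dx.$$
Under the density $e^{r-\beta(R_r(x)-z)}$, the process $R_r(x)$ is a Brownian motion with drift $d=\theta+\theta/\beta$. Let $N_n^\alpha$ be the part of $N_n$ coming from points with $\min_{r\le n}R_r(x)>\alpha$. Then
$$\lim_{n\to\infty}\mathbb EN_n^\alpha=e^{-\theta^2s-\beta z-L}\big(1-e^{-d(z-\alpha)_+}\big).$$
We use the inequalities
$$N_n^{L^2}-(N_n^{L^2})^2\le1-e^{-N_n}\le N_n^{-L^2}+1\{N_n^{-L^2}\ne N_n\}.$$

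By (G2), the last event has probability at most $C\sum_{k\ge0}e^{-z-L^2-\theta^2k}\le Cte^{-z-L^2}$.

For the second moment, condition at the branching depth as in (9); the killed weights are supermartingales. The drifted motion has expected occupation density at most $1/d$. Hence
$$\mathbb E(N_n^{L^2})^2\le Ce^{-\beta z-L}\Big(e^{-\beta L^2}+\frac1d\int_{L^2}^\infty e^{-\beta u}du\Big).$$

Since $\theta z_*\to0$, both errors are negligible after multiplication by $e^{z+L}$. With $A=de^{-\theta^2s}$, which is of order $t^{-1/2}$, we obtain
$$v_s(z)=A\Big(\frac{e^{\theta z_+}-e^{-\theta z_+/\beta}}d+O(L^2)\Big)=A\Big(z_++\frac{\theta^2}6z_+^3+O(L^2+\theta^4z_*^5)\Big).$$
Since $\theta^4z_*^5\lesssim1$, this is Proposition 4 with $\lambda=-\theta^2$. ∎
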